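# Optimal Moment–Accuracy Trade-offs for a Multi-rotor UAV Tracking a Partially Known Position and Heading

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the least ultimate position error of a multi-rotor unmanned aerial vehicle (UAV) that is given only the desired position and heading. The thrust is nonnegative and bounded, with a margin over the demand of the reference, and the moment is bounded by $\mu$. The heading error must ultimately stay within a fixed, sufficiently small tolerance. The inertia is diagonal, with unequal roll and yaw entries. As $\mu\to\infty$, the optimal worst-case error has order $\mu^{-1}$ if only the reference acceleration is bounded. If the jerk is also bounded, the order is $\mu^{-3}$ when the acceleration bound $h_2$ is below gravity $g$, and $\mu^{-3/2}$ otherwise. A snap bound does not improve the last rate. For $h_2<g$ it permits arbitrarily small errors, and the least moment that does so has order $(g-h_2)^{-2}$ as $h_2\uparrow g$. The lower bounds hold even if the reference is known in advance.

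**Keywords:** multi-rotor UAV, geometric control, input saturation, performance limits, free fall.

## 1 Introduction

A multi-rotor UAV changes the direction of its thrust by rotating its whole body. Geometric and flatness-based controllers [2,3] therefore use four derivatives of the desired position and two of the desired heading. These derivatives are unavailable when the reference is a non-cooperative target.

High-gain observers are one remedy [4]. Kumar, Roy and Sujit [1] instead add derivative filters, including one on $\mathrm{SO}(3)$, to the geometric controller. They obtain uniform ultimate boundedness and remark that faster filters make the ultimate bound arbitrarily small. They assume that all six derivatives are bounded, and their condition for a nonvanishing desired thrust requires $h_2<g-2$ in SI units. They leave the relaxation of the derivative bounds as future work and impose no limit on the moment.

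Two recent lines of work address the input limits. Martins, Cardeira and Oliveira [5] achieve global position and heading tracking with saturated thrust and moment. They use known reference derivatives, and their sufficient moment level diverges as the vertical acceleration approaches $g$. Willebeek-LeMair and Woolsey [6,7] admit references that pass through free fall. They show that exact tracking can then be impossible, because the thrust axis would have to jump, and they achieve practical tracking with no upper limit on the inputs. To our knowledge, the least error attainable with a given moment has not been determined.

This paper finds the order of that error. The main difficulty is that a bounded moment does not bound the angular velocity. A vehicle can spin up during the transient and then modulate its thrust, as purpose-built spinning vehicles do [8]. Arguments based on the time needed for a flip therefore fail. We show that the heading objective of [1] excludes this strategy.

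The contributions are as follows.

- We prove lower bounds of orders $\mu^{-1}$, $\mu^{-3}$ and $\mu^{-3/2}$ on three explicit periodic references, for all admissible inputs and initial states. They require bounded thrust, a diagonal inertia with $J_1\ne J_3$, and a small enough heading tolerance. The tolerance is explicit when $J_1=J_2<J_3$.
- We match these orders from every initial state with controllers that use no reference derivatives. They need the exact vehicle model and state, and any positive thrust margin. The reference velocity and heading acceleration may be unbounded.
- Under these hypotheses, among the classes considered, a fixed moment bound permits an arbitrarily small ultimate bound exactly when the snap is bounded and $h_2<g$. Thus the acceleration restriction of [1] can be relaxed up to $g$ and no further, and its snap bound cannot be dropped.
- For a vertical loop and a thrust-to-weight ratio of at least ten, we show that the explicit heading tolerance is sharp and that $J_1\ne J_3$ is necessary.

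Section 2 formulates the problem and Section 3 gives the controllers. Section 4 contains the analysis, and Section 5 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations

The standard basis is $e_1,e_2,e_3$, with $e_3$ pointing down. We write $\hat vz=v\times z$ and $R_i(\alpha)=\exp(\alpha\hat e_i)$. Vector norms are Euclidean.

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth, odd, nondecreasing function $\sigma$ that is the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $|\sigma|\le2$. The function $\sigma_r(s)=r\sigma(s/r)$ acts on vectors componentwise.

Positive constants $c,C$ may change from line to line. They may depend on the vehicle, the thrust limit, the heading tolerance and the reference bounds. They do not depend on $\mu$, the initial state, or the design parameters $\gamma,\gamma_\psi,\tau,\lambda$. The notation $A\asymp B$ means $cB\le A\le CB$.

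### 2.2 Multi-rotor Dynamics

As in [1,2], the model is

$$\dot x=v,\qquad m\dot v=mge_3-fRe_3,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega=-\Omega\times J\Omega+M, \tag{1}$$

where $R=[x_B,y_B,z_B]\in\mathrm{SO}(3)$, and $f$ and $M$ are independent inputs. We take $J=\mathrm{diag}(J_1,J_2,J_3)>0$. A motion is *admissible* if its inputs are measurable and

$$0\le f\le mF,\qquad \|M\|\le\mu .$$

Put $u=f/m$, $n=Re_3$ and $L=RJ\Omega$. Since $\dot L=RM$, we have $\|\dot L\|\le\mu$.

### 2.3 Control Objective

The reference is a position $x_d(t)$ and a heading $b(t)=[\cos\psi_d,\sin\psi_d,0]^T$. With $a=ge_3-\ddot x_d$, the position error $e_x=x-x_d$ satisfies

$$\ddot e_x=a-un. \tag{2}$$

The heading error $e_\psi$ is the angle between $x_B$ and the projection of $b$ onto the plane $n^\perp$. It vanishes at the desired attitudes of [1,2]. We set $e_\psi=0$ when $n=\pm b$, which only strengthens the lower bounds. For $0\le\delta<\pi/2$ and $\beta=R^Tb$,

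$$e_\psi\le\delta\iff \beta_1\ge0\ \text{ and }\ |\beta_2|\le\beta_1\tan\delta. \tag{3}$$

Fix $\delta\in(0,\pi/2)$. A motion *keeps the heading* if $e_\psi(t)\le\delta$ for all sufficiently large $t$.

**Assumption 1.** For some $k\in\{2,3,4\}$, the reference lies in the class $\mathcal R_k$. This means that $x_d^{(k-1)}$ and $\psi_d$ are Lipschitz and, almost everywhere,

$$\|x_d^{(i)}\|\le h_i\quad(2\le i\le k),\qquad |\dot\psi_d|\le h_5 .$$

The constants $h_i$ are positive and known, and $g+h_2<F<\infty$.

**Assumption 2** (used only for lower bounds). $J_1\ne J_3$.

A *controller* chooses $(f,M)$ from the present and past values of the vehicle state, $x_d$ and $\psi_d$. It *attains* $\varepsilon$ if, for every reference in $\mathcal R_k$ and every initial state, the resulting motion is admissible, keeps the heading, and satisfies $\limsup_{t\to\infty}\|e_x\|\le\varepsilon$. The objective is to determine

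$$E_k(\mu)=\inf\{\varepsilon:\text{some controller attains }\varepsilon\},$$

which is nonincreasing in $\mu$.

## 3 Control Design

We use two designs that share the same filters and position loop. The *smooth design* is for $k\ge3$ and $h_2<g$, and has margin $r=\min\{F-g-h_2,\ g-h_2\}/40$. The *sampled design* applies in all cases, and has margin $r=(F-g-h_2)/40$.

### 3.1 Position Tracking Controller

Let $y$ be the estimate of $x_d$ defined in Section 3.2, and put $q=x-y$. Using Teel's nested saturation [9] with a gain $\lambda>0$, define the virtual input

$$w=ge_3-\ddot y+p,\qquad p=\sigma_{5r}\big(\lambda\dot q+\sigma_r(\lambda^2q+\lambda\dot q)\big). \tag{4}$$

### 3.2 Estimates of the Reference Derivatives

We use a kernel with vanishing moments, as in algebraic differentiation [10]. Choose $\rho\in C_c^\infty(0,1)$ with $\int\rho=1$ and $\int s^i\rho(s)\,ds=0$ for $i=1,2,3$. When $k=2$, we also require $h_2\|\rho\|_{L^1}\le h_2+r/2$. Such a kernel is constructed in Appendix B.1. For $\gamma,\gamma_\psi\in(0,1]$ and $t\ge1$, set

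$$y(t)=\int_0^1\rho(s)x_d(t-\gamma s)\,ds,\qquad \psi(t)=\int_0^1\rho(s)\psi_d(t-\gamma_\psi s)\,ds. \tag{5}$$

All derivatives of $y$ and $\psi$ are obtained from past values of $x_d$ and $\psi_d$ by differentiating the kernel.

### 3.3 Desired Attitude Construction

After a start-up time $T$, the desired attitude is

$$R_c=R_3(\psi)R_1(\phi)R_2(\theta).$$

Its thrust axis is $R_3(\psi)N(\phi,\theta)$, where

$$N(\phi,\theta)=[\sin\theta,\ -\sin\phi\cos\theta,\ \cos\phi\cos\theta]^T .$$

Since $R_c^TR_3(\psi)e_1=[\cos\theta,0,\sin\theta]^T$, the attitude $R_c$ has $e_\psi\le\delta$ whenever

$$\cos\theta>0,\qquad |\psi-\psi_d|\le\sin\delta\cos\theta. \tag{6}$$

*Smooth design.* Put $w_S=ge_3+S(t-T)(w-ge_3)$. Define $u>0$ and $|\phi|,|\theta|<\pi/2$ by $uN(\phi,\theta)=R_3(-\psi)w_S$.

*Sampled design.* Let $t_i=T+i\tau$ with $0<\tau<1$, and put $(u_{-1},\phi_{-1},\theta_{-1})=(g,0,0)$. At time $t_i$, $i\ge0$, choose any coordinates satisfying

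$$u_iN(\phi_i,\theta_i)=R_3(-\psi(t_i))w(t_i),\qquad u_i\ge0,\quad|\theta_i|\le\tfrac\pi2,\quad|\phi_i-\phi_{i-1}|\le\pi .$$

On $[t_i,t_{i+1}]$, with $s=S((t-t_i)/\tau)$, set

$$\begin{aligned}(\bar u,\phi,\bar\theta)&=(1-s)(u_{i-1},\phi_{i-1},\theta_{i-1})+s(u_i,\phi_i,\theta_i),\\ u&=(1-\tau)\bar u+\tau g,\qquad\theta=(1-\tau)\bar\theta .\end{aligned} \tag{7}$$

This rule remains defined when $w=0$ or $w\parallel b$, the two singular cases excluded in [1].

### 3.4 Attitude Tracking Controller

During start-up we take $f=mg$. The moment $M=-\mu J\Omega/\|J\Omega\|$ reduces $\|J\Omega\|$ at rate $\mu$ and stops the rotation in finite time. A sufficiently slow rotation about a fixed axis then gives $R=I$ and $\Omega=0$ at some time $T-1\ge1$. Shift $\psi$ and $\psi_d$ by a multiple of $2\pi$ so that $|\psi(T-1)|\le\pi$, and put $R_c=R_3(S(t-T+1)\psi(t))$ on $[T-1,T]$.

From time $T-1$ onward, apply

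$$M=J\dot\Omega_c+\Omega_c\times J\Omega_c,\qquad\hat\Omega_c=R_c^T\dot R_c,$$

and from time $T$ onward apply $f=mu$. This moment is the value of the attitude law of [2] at zero error. In the smooth design, the derivatives of $w_S$ are computed from $\ddot q=ge_3-\ddot y-w_S$. Uniqueness of solutions gives $R=R_c$. For $t\ge T$,

$$\|M\|\le C\big(|\ddot\psi|+|\ddot\phi|+|\ddot\theta|+\dot\psi^2+\dot\phi^2+\dot\theta^2\big). \tag{8}$$

## 4 Theoretical Analysis

We first bound the error of the two designs and then show that no input achieves a better order. The lemmas are proved in Appendix B.

### 4.1 Position Tracking Error System

With the thrust mismatch $\tilde w=w-un$, equations (1) and (4) give

$$\ddot q=-p+\tilde w. \tag{9}$$

**Lemma 1.** *Under Assumption 1, for sufficiently small $\gamma$,*

$$\|y-x_d\|\le C\gamma^k,\qquad\|\ddot y\|\le h_2+r,\qquad Y_i:=\sup\|y^{(i)}\|\le C\gamma^{-\max\{i-k,0\}}\quad(i=3,4),$$

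$$|\psi-\psi_d|\le C\gamma_\psi,\qquad|\dot\psi|\le C,\qquad|\ddot\psi|\le C/\gamma_\psi .$$

*For $k\ge3$, the constant $C$ does not depend on $h_2$.*

**Lemma 2.** *Along every admissible motion, $\|p\|\le18r$ and $\|\dot p\|\le C\lambda$. If $\|\tilde w\|\le r/2$ for all large $t$, then with $D=\limsup\|\tilde w\|$,*

$$\limsup\|q\|\le D/\lambda^2,\qquad\limsup\|\dot p\|\le9\lambda D .$$

**Lemma 3.** *Let $u_0,u_1\ge0$, $|\theta_0|,|\theta_1|\le\pi/2$ and $|\phi_1-\phi_0|\le\pi$. For $s\in[0,1]$, let $U_s=u_sN(\phi_s,\theta_s)$, where the three coordinates are interpolated linearly. Then $\|U_s-U_0\|\le(2\pi+1)\|U_1-U_0\|$.*

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,\pi/2)$. For all sufficiently large $\mu$,*

$$E_2(\mu)\le C\mu^{-1},\qquad E_4(\mu)\le E_3(\mu)\le C\mu^{-3/2}.$$

*If $h_2<g$, then $E_3(\mu)\le C\mu^{-3}$ for large $\mu$. In that case also $E_4(\mu)=0$ for $\mu\ge C_0r^{-2}$, where $r$ is the margin of the smooth design and $C_0$ does not depend on $h_2$.*

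*Proof.* Lemmas 1 and 2 give $\|w-ge_3\|\le h_2+19r$, so both designs have $0<u\le F$. The moment on $[T-1,T]$ is at most $C/\gamma_\psi$, which is within the bounds found below.

**Step 1 (smooth design).** Take $\lambda=1$ and put $W=R_3(-\psi)w_S$. Then $W_3\ge g-h_2-19r\ge r$, so $\cos\theta\ge r/F$. Hence (6) holds with $\gamma_\psi=cr$.

Lemmas 1 and 2 bound $\ddot q$, $\dot w_S$ and therefore $q^{(3)}$ by $C$. A component of $p$ has nonzero derivatives only where the same component of $\dot q$ has magnitude at most $12r$. Since $|\sigma_r''|\le C/r$, differentiating (4) twice gives $\|\ddot p\|\le C/r$. Consequently,

$$\|\dot W\|\le C,\qquad\|\ddot W\|\le C(r^{-1}+Y_4).$$

The angles $\phi$ and $\theta$ are the polar angles of $(W_3,-W_2)$ and $((W_2^2+W_3^2)^{1/2},W_1)$. On $\{W_3\ge r\}$, their gradients are at most $C/r$ and their Hessians at most $C/r^2$. Thus (8) yields

$$\|M\|\le C(r^{-2}+r^{-1}Y_4),$$

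with $C$ independent of $h_2\in(0,g)$.

For $t\ge T+1$ we have $\tilde w=0$, so $q\to0$ and $\limsup\|e_x\|\le C\gamma^k$. If $k=4$, then $Y_4\le C$, and $\gamma$ can be made arbitrarily small at a fixed moment. If $k=3$, then $Y_4\le C/\gamma$, and we take $\gamma=C/\mu$.

**Step 2 (sampled design).** Since $\mathcal R_4\subset\mathcal R_3$, it suffices to treat $k\in\{2,3\}$. Take $\lambda=1/\gamma$ and $\tau=\eta\gamma$, with $\eta>0$ chosen below. By (7), $\cos\theta\ge\sin(\pi\tau/2)\ge\tau$, so (6) holds with $\gamma_\psi=c\tau$. Both $\phi$ and $\theta$ change by at most $\pi$ per sampling interval. Hence (8) gives $\|M\|\le C\tau^{-2}$.

Put $W=R_3(-\psi)w$. For $t\in[t_i,t_{i+1}]$ with $i\ge1$, Lemma 3 and (7) give

$$\|\tilde w(t)\|\le\|W(t)-W(t_{i-1})\|+(2\pi+1)\|W(t_i)-W(t_{i-1})\|+C\tau .$$

Since $\|\dot W\|\le C+Y_3+\|\dot p\|$, it follows that

$$\|\tilde w(t)\|\le C_1\tau\Big(1+Y_3+\sup_{[t_{i-1},t]}\|\dot p\|\Big), \tag{10}$$

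where $C_1$ does not depend on $\eta$ or $\gamma$. By Lemmas 1 and 2, the right side is at most $C\eta$. Fix $\eta$ so that $C\eta\le r/2$ and $9C_1\eta\le1/2$.

Lemma 2 and (10) now give $D\le C_1\tau(1+Y_3)+D/2$. Therefore

$$\limsup\|e_x\|\le C\gamma^k+\gamma^2D\le C\gamma^k+C\gamma^3(1+Y_3)\le C\gamma^k .$$

Taking $\gamma=C\mu^{-1/2}$ completes the proof. ∎

**Remark 1.** The designs do not rely on exact differentiation. Measurement errors of size $\epsilon\gamma^k$ in $x_d$ and $\epsilon\gamma_\psi$ in $\psi_d$ change $y^{(i)}$ by at most $C\epsilon\gamma^{k-i}$ and $\psi^{(i)}$ by at most $C\epsilon\gamma_\psi^{1-i}$. For small $\epsilon$, Lemma 1 and the estimates above remain valid.

### 4.2 Lower Bound Analysis

Fix $\nu>0$, $P=2\pi/\nu$ and $\kappa\in(0,\pi/2)$. The test references lie in the vertical plane $e_2^\perp$. Their heading is the constant vector $b=[\sin\kappa,\cos\kappa,0]^T$, at angle $\kappa$ from the normal of that plane. In each case $x_d$ is a $P$-periodic solution of $\ddot x_d=ge_3-a$, where, for $|t|\le P/2$,

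$$\begin{aligned}&\text{(S)}\quad a=ge_3+h\,\mathrm{sgn}(\sin\nu t)\,d,\\&\text{(T)}\quad a=ge_3+h(1-4|t|/P)\,d,\\&\text{(L)}\quad a=[h\sin\nu t,\ 0,\ g-h\cos\nu t]^T.\end{aligned}$$

For the square wave (S) and the triangle wave (T), we fix $h\in(0,g)$ and $d=[\sqrt{1-h^2/g^2},\,0,\,-h/g]^T$. The vector $a_0=ge_3+hd$ then satisfies

$$a_0^Td=0,\qquad b^Ta_0/\|a_0\|=(h/g)\sin\kappa. \tag{11}$$

Reference (L) is a vertical loop flown at constant speed with centripetal acceleration $h\le g$. All its derivatives are bounded. When $h=g$, it is weightless at the apex $t=0$.

Consider a sequence of admissible motions on $[-P,P]$, indexed by $j$, with $e_\psi\le\delta$ and $\mu\to\infty$. We suppress the index on the motions and write

$$\tau=\mu^{-1/2},\qquad\varepsilon=\sup_{[-P,P]}\|e_x\|,\qquad\Lambda(t)=\tau\|L(t)\|.$$

For (S) and (T), call the sequence *critical* if $\varepsilon=o(\tau^2)$. For (L), allow $h$ to depend on $j$, and call the sequence critical if $\varepsilon=o(\tau^3)$ and $0\le g-h=o(\tau)$. The next two lemmas treat moderate and fast rotation, respectively.

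**Lemma 4.** *Along a critical sequence, let $t_j\in[-P/2,P/2]$ be such that $\Lambda(t_j)$ is bounded. Then:*

1. *$\limsup\Lambda(t_j)^2\le\pi J_3$.*
2. *For (S) and (L), $|t_j|/\tau\to\infty$.*
3. *For (T), $n(t_j)-a(t_j)/\|a(t_j)\|\to0$.*

**Lemma 5.** *Let Assumption 2 hold and $F<\infty$. Each test reference has a threshold $\delta_*\in(0,\pi/2)$ with the following property. If $\delta<\delta_*$, there is a time $t_*\in[-P/2,P/2]$ such that $\Lambda(t_*)$ is bounded along every critical sequence. If $J_1=J_2<J_3$, one can take*

$$\delta_*=\arcsin\big((h/g)\sin\kappa\big)\ \text{ for (S) and (T)},\qquad\delta_*=\kappa\ \text{ for (L)}. \tag{12}$$

**Theorem 2.** *Let Assumption 2 hold, let $F<\infty$, and let $0<\delta<\delta_*$. There are $c,\mu_0>0$ such that, for $\mu\ge\mu_0$, every admissible motion that keeps the heading satisfies*

$$\limsup_{t\to\infty}\|e_x\|\ge\begin{cases}c\mu^{-1}&\text{on (S)},\\c\mu^{-3}&\text{on (T)},\\c\mu^{-3/2}&\text{on (L), whenever }g-c\mu^{-1/2}\le h\le g.\end{cases}$$

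*Proof.* We argue by contradiction in three steps.

**Step 1 (a critical sequence).** If the claim fails, then for each $j$ it fails with $c=1/j$ and some $\mu\ge j$. Shifting time by a large multiple of $P$ gives a critical sequence. For (T), this sequence has $\varepsilon=o(\mu^{-3})$.

**Step 2 (the vehicle cannot spin up).** By Lemma 5, $\Lambda(t_*)$ is bounded. Lemma 4 then gives $\Lambda(t_*)<2\sqrt{J_3}$ for large $j$.

Suppose that $\Lambda$ reaches $2\sqrt{J_3}$ in $[-P/2,P/2]$ for infinitely many $j$. By continuity, there are times $t_j$ with $\Lambda(t_j)^2=4J_3$, contrary to part 1 of Lemma 4. Hence, for large $j$,

$$\|L(t)\|<2\sqrt{J_3\mu}\qquad\text{for }|t|\le P/2. \tag{13}$$

Lemma 4 therefore applies with $t_j=0$. For (S) and (L), this contradicts part 2.

**Step 3 (the triangle wave).** By (13) and (1), $\|\dot n\|\le C\sqrt\mu$ and $\|\ddot n\|\le C\mu$. Part 3 of Lemma 4 and (11) give $\|n(0)\times d\|\to1$.

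Choose an even $\chi\in C_c^\infty(-1,1)$ with $\int\chi=0$ and $\int|s|\chi(s)\,ds=1$. Put $\gamma=\eta/\mu$ for a fixed $\eta\in(0,1)$. Equation (2) gives $n\times a=n\times\ddot e_x$, so two integrations by parts yield

$$\int\chi(t/\gamma)\,n\times a\,dt=\int\frac{d^2}{dt^2}\big[\chi(t/\gamma)n\big]\times e_x\,dt .$$

The right side has norm at most $C\varepsilon/\gamma$. On the left, substitute $a=a_0-(4h/P)|t|d$ and $n=n(0)+t\dot n(0)+O(\mu t^2)$. The terms proportional to $1$, $t$ and $t|t|$ integrate to zero, leaving

$$-(4h/P)\gamma^2\,n(0)\times d+O(\mu\gamma^3).$$

Dividing by $\gamma^2$ gives

$$(4h/P)\|n(0)\times d\|\le C\eta+C\eta^{-3}\mu^3\varepsilon,$$

where $C$ is independent of $\eta$. Letting $j\to\infty$ and then $\eta\to0$ gives $h=0$, a contradiction. ∎

### 4.3 Optimal Ultimate Bounds

We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

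*(a) There is $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0)$ and all sufficiently large $\mu$, the optimal errors are as follows.*

| Bounded position derivatives | $h_2<g$ | $h_2\ge g$ |
|---|---|---|
| acceleration | $E_2\asymp\mu^{-1}$ | $E_2\asymp\mu^{-1}$ |
| acceleration, jerk | $E_3\asymp\mu^{-3}$ | $E_3\asymp\mu^{-3/2}$ |
| acceleration, jerk, snap | $E_4=0$ | $E_4\asymp\mu^{-3/2}$ |

*If $J_1=J_2<J_3$, one can take $\delta_0=\arcsin\min\{1,h_2/g\}$.*

*(b) Fix $F>2g$, the bounds $h_3,h_4,h_5$, and a sufficiently small $\delta>0$. If $J_1=J_2<J_3$, any $\delta\in(0,\pi/2)$ is allowed. Then*

$$\inf\{\mu:E_4(\mu)=0\}\asymp(g-h_2)^{-2}\qquad\text{as }h_2\uparrow g .$$

*Proof.* The upper bounds follow from Theorem 1, with $r=(g-h_2)/40$ in part (b). For the lower bounds, choose $\nu$ with $g\nu\le h_3$ and $g\nu^2\le h_4$.

For (a), choose $h\in(0,g)$ with $h\le h_2$. Then (S) lies in $\mathcal R_2$ and (T) lies in $\mathcal R_3$. If $h_2\ge g$, the loop with centripetal acceleration $g$ lies in $\mathcal R_4\subset\mathcal R_3$. Apply Theorem 2, with $\delta_0$ the least of the three thresholds. If $J_1=J_2<J_3$ and $\sin\delta<\min\{1,h_2/g\}$, we can choose $h$ and $\kappa$ so that $(h/g)\sin\kappa>\sin\delta$. Then $\delta$ is below both thresholds in (12).

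For (b), apply Theorem 2 to (L) with $h=h_2$ and $\mu=c^2(g-h_2)^{-2}$, choosing $\kappa>\delta$ if $J_1=J_2<J_3$. This $\mu$ exceeds $\mu_0$ when $h_2$ is close to $g$. Hence $E_4$ is positive at this moment and at every smaller one. ∎

The heading and inertia hypotheses cannot be removed from the bound for the loop.

**Theorem 4.** *Consider (L) with $h=g$, and let $F\ge10g$.*

1. *For every diagonal $J$ and every $\varepsilon>0$, there is an admissible motion with $M=0$, $e_\psi\le\kappa$ and $\|e_x\|\le\varepsilon$ for all $t$. Thus the threshold $\delta_*=\kappa$ in (12) is sharp.*
2. *If $J_1=J_3$, then for large $\mu$ there is an admissible motion with $e_\psi=0$ and $\|e_x\|\le C\mu^{-2}$ for all $t$.*

*Proof.* Let the vehicle roll about a fixed horizontal unit vector $\ell=R_3(\psi_0)e_1$, with

$$R=R_3(\psi_0)R_1(\omega t)R_2(\theta),\qquad\theta=\arcsin\frac{a^T\ell}{5g}.$$

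Then $n=\sin\theta\,\ell+\cos\theta\,\zeta$, where $\zeta=R_3(\psi_0)R_1(\omega t)e_3$ rotates in $\ell^\perp$. Set $u=5g+2a^T\zeta/\cos\theta$. Since $\|a\|\le2g$ and $\cos\theta>4/5$, we have $0<u<10g$.

The average of $un$ over the phase $\omega t$ equals $a$. Hence

$$a-un=\mathrm{Re}\big[A_1(t)e^{\mathrm i\omega t}+A_2(t)e^{2\mathrm i\omega t}\big],$$

where $A_1,A_2$ are smooth, $P$-periodic and independent of $\omega$.

Take $\omega\in\nu(\mathbb N+1/3)$ and expand $A_1,A_2$ in Fourier series. All resulting frequencies have magnitude at least $\nu/3$. Those with Fourier index $|l|\le\omega/(2\nu)$ have magnitude at least $\omega/2$. By smoothness, the remaining coefficients have total size $O(\omega^{-2})$. Integrating twice term by term gives a solution of (2) with $\sup\|e_x\|\le C\omega^{-2}$.

For part 1, take $\ell=e_2$. Then $\theta=0$ and $\Omega=\omega e_1$, so $M=0$ for every $\omega$. Also $\beta_1=\cos\kappa$ and $|\beta_2|\le\sin\kappa$, so $e_\psi\le\kappa$.

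For part 2, take $\ell=b$, so that $e_\psi=0$. Since $J_1=J_3$, we have $L=J_1\omega b+J_2\dot\theta\,y_B$. Thus $\|M\|=\|\dot L\|\le J_2(|\ddot\theta|+\omega|\dot\theta|)\le C\omega$, and we may take $\omega\asymp\mu$. ∎

**Remark 2.** Theorem 2 concerns motions, so it covers every controller, including those with full preview. Under the hypotheses of Theorem 3, supplying the reference derivatives or the entire future reference changes none of the exponents.

## 5 Conclusion

We determined the order of the least ultimate position error of a moment-limited multi-rotor that must also keep its heading, for small heading tolerances and unequal roll and yaw inertias. Among the classes considered, faster filters can reduce the error indefinitely at a fixed moment only when the snap is bounded and the acceleration bound is below $g$. In the other cases the optimal order is $\mu^{-1}$, $\mu^{-3/2}$ or $\mu^{-3}$.

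The lower-bound constants come from compactness and are not explicit. The controllers establish attainable ultimate bounds for the exact model, and we do not claim Lyapunov stability or robustness to model errors. Sharp constants, and matching designs under individual rotor limits, are left for future work.

## Appendix A: Moment-Free Motions Within the Heading Tolerance

Let $b$ be constant. Define $Z_\delta$ as the set of states $(R,\Omega)$ with $\|L\|=1$ whose trajectory under $M=0$ satisfies (3) for all real times. These sets are compact and invariant, and they decrease to $Z_0$ as $\delta\downarrow0$.

**Property A1.** *If $J_1\ne J_3$, then for every $\eta>0$ there is $\delta>0$ such that $\min\{|n^Tb|,\|n\times b\|\}<\eta$ on $Z_\delta$.*

*Proof.* By compactness, it suffices to show that this minimum vanishes on $Z_0$. Along a trajectory in $Z_0$, write $\beta=[\cos\theta,0,\sin\theta]^T$ with $|\theta|\le\pi/2$. The equation $\dot\beta=\beta\times\Omega$ gives $\Omega=\omega\beta+\dot\theta e_2$ for a scalar function $\omega$.

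Put $A=J_1\cos^2\theta+J_3\sin^2\theta$. The quantity $c_0=b^TL=\omega A$ is conserved. Since $\|J\beta\|^2=(J_1+J_3)A-J_1J_3$, conservation of energy and of $\|L\|$ shows that

$$\|J\Omega\|^2-J_2\Omega^TJ\Omega=c_0^2\left(\frac{J_1+J_3-J_2}{A}-\frac{J_1J_3}{A^2}\right)$$

is constant.

If $c_0=0$, then $|\dot\theta|=1/J_2$ at all times, which is impossible because $\theta$ is bounded. Thus $c_0\ne0$, and $1/A$ solves a fixed nontrivial quadratic equation. By continuity $A$ is constant, and so is $\theta$ because $J_1\ne J_3$. The second Euler equation becomes $(J_3-J_1)\omega^2\sin\theta\cos\theta=0$, with $\omega\ne0$. Hence $n^Tb=\sin\theta\in\{0,\pm1\}$. ∎

**Property A2.** *If $J_1=J_2<J_3$ and $\delta<\pi/2$, then $Z_\delta$ is contained in the union of the following disjoint compact subsets of $\{\|L\|=1\}$:*

$$\{n=\pm b\},\qquad\{L^Tn=0,\ |L^Tb|\ge\cos\delta\}.$$

*Proof.* The classical free motion of a symmetric top is

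$$R(t)=\exp(t\hat L/J_1)\,R(0)\,R_3(\alpha t),\qquad\alpha=(J_3^{-1}-J_1^{-1})L^Tn ,$$

where $\alpha$ is constant and $|\alpha|<1/J_1$. Thus $\beta_1=b^TRe_1$ is a trigonometric sum with frequencies $\pm\alpha$ and $\pm\alpha\pm1/J_1$.

If $\alpha\ne0$, none of these frequencies vanishes, so $\beta_1$ has mean zero. Since $0\le\beta_1^2\le\beta_1$, its mean square is also zero. All its coefficients therefore vanish. By (3), $\beta_2$ vanishes too, and $n=\pm b$.

If $\alpha=0$, then $L^Tn=0$. The vector $\beta$ traces a circle of angular radius $\varrho=\arccos|L^Tb|$ about an axis in the plane $\beta_3=0$. This circle meets that plane at two points an angle $2\varrho$ apart. By (3), both lie in an arc of length $2\delta$. Hence $\varrho\le\delta$. ∎

## Appendix B: Proof of Lemmas

### B.1 Lemma 1

Choose $\rho_1,\rho_2,\rho_3\in C_c^\infty(0,1)$ such that, for $0\le i\le3$, the integral $\int s^i\rho_l$ equals $1$ if $i=l$ and $0$ otherwise. They exist because the monomials are linearly independent. Let $\rho_0\ge0$ be a smooth function of unit mass supported in $(0,\epsilon)$. Then

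$$\rho=\rho_0-\sum_{l=1}^3\Big(\int s^l\rho_0\Big)\rho_l$$

has the required moments, and $\|\rho\|_{L^1}\le1+C\epsilon$. For $k\ge3$, fix this kernel independently of $h_2$.

Taylor's formula and the moment conditions give $\|y-x_d\|\le C\gamma^k$. The first $k$ derivatives in (5) can be placed on $x_d$. Each further derivative falls on $\rho$ and contributes a factor $1/\gamma$, which proves the bounds on $Y_i$.

For $k=2$, we have $\|\ddot y\|\le h_2\|\rho\|_{L^1}\le h_2+r/2$. For $k\ge3$, we have $\|\ddot y-\ddot x_d\|\le C\gamma\le r/2$ when $\gamma$ is small. The heading estimates follow in the same way, using one bounded derivative. ∎

### B.2 Lemma 2

Work componentwise, with $z_1=\lambda^2q+\lambda\dot q$ and $z_2=\lambda\dot q$. Each component of $p$ is at most $10r$ in magnitude, so $\|p\|\le18r$. The outer saturation has nonzero derivative only where $|z_2|\le12r$. Since $\ddot q=ge_3-un-\ddot y$ is bounded, differentiation gives $\|\dot p\|\le C\lambda$.

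Now suppose $\|\tilde w\|\le r/2$. By (9),

$$\lambda^{-1}\dot z_2=-\sigma_{5r}(z_2+\sigma_r(z_1))+\tilde w .$$

Whenever $|z_2|\ge3r$, it decreases at rate at least $\lambda r/2$. Eventually $|z_2|\le3r$, and the outer saturation is then linear. It follows that $\lambda^{-1}\dot z_1=-\sigma_r(z_1)+\tilde w$, so eventually $|z_1|\le r$. From then on,

$$p=2\lambda\dot q+\lambda^2q,\qquad\ddot q+2\lambda\dot q+\lambda^2q=\tilde w .$$

The impulse response $te^{-\lambda t}$ has $L^1$ norm $\lambda^{-2}$, and its derivative has $L^1$ norm less than $\lambda^{-1}$. The ultimate bounds on $q$, $\dot q$ and $\ddot q$ are therefore $D/\lambda^2$, $D/\lambda$ and $4D$. These give $\limsup\|\dot p\|\le9\lambda D$. ∎

### B.3 Lemma 3

Suppose two planar points have radii $r_0,r_1$, angular separation $\alpha\in[0,\pi]$, and distance at most $D$. Then $|r_1-r_0|\le D$ and $\alpha\max r_i\le\pi D$. Indeed, their distance is at least $\sin\alpha\,\max r_i$ if $\alpha\le\pi/2$, and at least $\max r_i$ otherwise.

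Let $D=\|U_1-U_0\|$. The two points $u_le^{\mathrm i\theta_l}$, $l=0,1$, are at distance at most $D$, and so are the two points $u_l\cos\theta_l\,e^{\mathrm i\phi_l}$. Hence

$$u_0\cos\theta_0\,|\phi_1-\phi_0|\le\pi D,\qquad u_0|\theta_1-\theta_0|\le\pi D,\qquad|u_1-u_0|\le D .$$

Join $U_0$ to $U_s$ by changing first $\phi$, then $\theta$, and then $u$. This path has length at most $(2\pi+1)D$. ∎

### B.4 Lemma 4

It suffices to show that every subsequence has a further subsequence on which the claims hold.

*Rescaling the reference.* After passing to a subsequence, we choose $r_j>0$ so that $\varepsilon=o(r_j\tau^2)$ and $\bar a_j(s)=a(t_j+\tau s)/r_j$ converges locally in $L^1$ to a function $\bar a$.

- For (T), take $r_j=1$. The limit is a nonzero constant.
- For (S), take $r_j=1$. The limit is either a nonzero constant or a single jump between the nonparallel vectors $ge_3\pm hd$. A jump occurs if $t_j/\tau$ is bounded.
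- For (L) with $t_j/\tau\to s_0\in\mathbb R$, take $r_j=\tau$. Then $\bar a(s)=g\nu(s+s_0)e_1$.
- For (L) with $|t_j|/\tau\to\infty$, take $r_j=\|a(t_j)\|$. The identity $\|a(t)\|^2=(g-h)^2+4gh\sin^2(\nu t/2)$ gives $r_j/\tau\to\infty$. Since $\dot a$ is bounded, the limit is a constant unit vector.

*Rescaling the motion.* The pair $(\bar R_j,\bar\Omega_j)(s)=(R,\tau\Omega)(t_j+\tau s)$ solves the attitude equations with moment bound $1$. Moreover, $\|J\bar\Omega_j(s)\|\le\Lambda(t_j)+|s|$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $\mathbb R$ to a pair $(\bar R,\bar\Omega)$ that satisfies the attitude kinematics and (3). The first two derivatives of $\bar n_j=\bar R_je_3$ are locally bounded, uniformly in $j$.

Put $\xi_j(s)=e_x(t_j+\tau s)/(r_j\tau^2)$. Then $\xi_j\to0$ locally uniformly, and $\xi_j''=\bar a_j-\bar u_j\bar n_j$ with $\bar u_j\ge0$. For every nonnegative $\chi\in C_c^\infty(\mathbb R)$,

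$$\int\chi\,\bar n_j\times\bar a_j=\int(\chi\bar n_j)''\times\xi_j\to0,\qquad\int\chi\,\bar n_j^T\bar a_j\ge\int\xi_j^T(\chi\bar n_j)''\to0 .$$

Thus $\bar a=\|\bar a\|\bar n$ almost everywhere, where $\bar n=\bar Re_3$.

Since $\bar n$ is continuous, $\bar a$ can neither jump in direction nor reverse. This is the obstruction to exact tracking observed in [6,7], applied here to the limit motion. Hence $\bar a$ is a nonzero constant, which proves parts 2 and 3.

*Bounding the spin.* Now $\bar n$ is a constant vector in $e_2^\perp$, so $\bar n\ne\pm b$ and $\bar\Omega_1=\bar\Omega_2=0$. Passing to the limit in the integrated third Euler equation shows that $J_3\bar\Omega_3$ is $1$-Lipschitz.

Let $K=J_3|\bar\Omega_3(0)|=\lim\Lambda(t_j)$. On $|s|<K$, the rate $\bar\Omega_3$ keeps its sign and has magnitude at least $(K-|s|)/J_3$. With $\bar\beta=\bar R^Tb$, the nonzero vector $(\bar\beta_1,\bar\beta_2)$ therefore turns through an angle of at least $K^2/J_3$. By (3), this angle is at most $2\delta<\pi$. This proves part 1. ∎

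### B.5 Lemma 5

Take $t_*=P/4$ for (S), $t_*=0$ for (T), and $t_*\in(0,P/4]$ for (L). Let $a_*=\lim_ja(t_*)$. Both $a_*^Tb$ and $a_*\times b$ are nonzero.

Suppose that $\Lambda(t_*)\to\infty$ along a critical subsequence, and put $I_j=[t_*-\tau,t_*+\tau]$. On $I_j$ we have $\|\tau L(t)-\tau L(t_*)\|\le1$. Hence $\Lambda\to\infty$ uniformly on $I_j$. Along a further subsequence, $L/\|L\|$ converges uniformly there to a constant unit vector $\ell$.

Choose a nonnegative $\chi\in C_c^\infty(-1,1)$ of unit mass. Integrating (2) by parts twice and using $\varepsilon=o(\tau^2)$ gives

$$\int\chi(s)\,(un)(t_*+\tau s)\,ds\to a_*. \tag{14}$$

We also have

$$\sup_{t\in I_j}\mathrm{dist}\big((R,\Omega/\|L\|)(t),\,Z_\delta\big)\to0. \tag{15}$$

To prove (15), take any $t_j\in I_j$ and put $K_j=\|L(t_j)\|$. The functions $s\mapsto(R,\Omega/K_j)(t_j+s/K_j)$ solve the attitude equations with moment at most $\mu/K_j^2=\Lambda(t_j)^{-2}\to0$. Their initial values lie in a compact set. By continuous dependence, every limit of these initial values generates a moment-free motion satisfying (3) on $\mathbb R$. Each such limit therefore lies in $Z_\delta$.

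*The case $J_1\ne J_3$.* Choose $\eta\in(0,1/\sqrt2)$ with

$$F\eta<\min\{|a_*^Tb|,\ \|a_*\times b\|\}.$$

Let $\delta_*$ be the tolerance supplied by Property A1 for this $\eta$. If $\delta<\delta_*$, then (15) shows that, for large $j$, each time in $I_j$ satisfies $|n^Tb|<\eta$ or $\|n\times b\|<\eta$. These are disjoint open conditions, so one of them holds throughout $I_j$. Since $0\le u\le F$, equation (14) gives $|a_*^Tb|\le F\eta$ or $\|a_*\times b\|\le F\eta$. Both contradict the choice of $\eta$.

*The case $J_1=J_2<J_3$.* Let $\delta$ be below the threshold (12). We can arrange that

$$|b^Ta_*|>\|a_*\|\sin\delta. \tag{16}$$

For (S) and (T), this follows from (11). For (L), we have $b^Ta_*/\|a_*\|=\sin\kappa\cos(\nu t_*/2)$, so it holds for sufficiently small $t_*>0$.

By (15) and the connectedness of $I_j$, along a subsequence the normalized state approaches one of the two sets in Property A2 uniformly on $I_j$. For the first set, (14) and $u\le F$ give $a_*\times b=0$, which is false. For the second, they give $\ell^Ta_*=0$, while $|\ell^Tb|\ge\cos\delta$. Then $|b^Ta_*|\le\|a_*\|\sin\delta$, contradicting (16). ∎
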